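# Probabilities as Memory in Deterministic POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic POMDPs come with two optimality criteria, worst-case cost and expected cost. We ask how much harder the second is. With $n$ states, worst-case policies have at most $2^n$ beliefs. We show that the largest optimal expected-cost policies have $\Theta((n-1)!)$ beliefs, and that computing the optimal expected cost is equivalent to optimal classical planning with $n\log_2 n$ Boolean variables. For priors with $q$ distinct values, we give an algorithm with base $(q+1)^{q+1}/q^q$, which is 4 for the uniform prior, and prove this base optimal under the primal pathwidth SETH. We also give a faster approximation algorithm for unit costs.

## 1 Introduction

An agent whose actions and sensors are deterministic is uncertain only about where it started. The resulting models, called DET-POMDPs, were introduced by Littman [9] and studied systematically by Bonet [1]. Under the **minmax** criterion the agent minimizes worst-case cost and its beliefs are sets of states. Under the **minexp** criterion it minimizes expected cost and its beliefs are distributions.

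The complexity results in [1], and those it quotes from [9], concern questions that depend only on the supports of beliefs. They therefore cannot separate the two criteria. Yet there are $2^n$ sets of states, while Littman's bound on the number of reachable distributions is $(n+1)^n$. Vessaire et al. [15] lower the exponent to the size of the initial support, which gives no gain when the support is full. Known lower bounds on policy size, super-polynomial in [1] and exponential in automata theory [16], again use only supports and so cannot exceed $2^n$.

Bonet's Theorem 1(c) locates the gap: a minexp policy may return to the same support with the probabilities permuted. Does an optimal agent ever need many of these permutations? Must a planner keep track of them?

We answer both questions. Costs can be used to read the arrangement of the probabilities, and actions can rewrite it, so the arrangement works as a memory. An optimal plan can be forced through almost all permutations of its initial belief. For computing the optimal cost, the running times are as follows, up to a polynomial in the input length.

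| Criterion and prior | Time |
|---|---|
| minmax | $2^n$ |
| minexp, uniform prior | $4^n$ |
| minexp, $q$ distinct probabilities | $B_q^{\,n}$, where $B_q \doteq (q+1)^{q+1}/q^q$ |
| minexp, arbitrary prior | $(n+1)^n$ |

The first and last upper bounds are known. We show that no exponent in the table can be reduced by a constant factor unless the primal pathwidth SETH [8] fails. This corollary is our only conditional result.

Sect. 2 illustrates the two ways in which we read probabilities. Sect. 3 gives the model and the upper bounds, Sect. 4 the factorial policies, and Sect. 5 the reductions and the approximation algorithm. Sect. 6 lists what remains open.

## 2 Examples

We write beliefs as unnormalized weight vectors.

**Tolls.** A robot is in one of two rooms, with weights $(1,\beta)$ or $(\beta,1)$. An action costs $\beta$ in the first room and 1 in the second. Its weighted cost is $2\beta$ on the first belief and $\beta^2+1$ on the second. For large $\beta$, the action behaves as if it had a precondition on the order of the weights, although the two beliefs have the same support.

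**Piles.** Take the uniform belief on three states and merge two of them. The result $(2,1,0)$ has six rearrangements $x$ but only three supports. For each rearrangement $y$, offer an action that costs $3-y_i$ in state $i$. Its weighted cost is $4+\frac12\|x-y\|^2$, so an optimal agent reports its belief truthfully. This is the principle of Brier's scoring rule [3].

## 3 Model and Policies

Following [1], a model consists of:

- a set $S$ of $n$ states, and sets $A_i\subseteq A$ of actions applicable at each $i\in S$,
- a transition function $f(i,a)$, and an observation $o(j,a)$ received on entering $j$ by $a$,
- a set $T$ of absorbing goal states, at which all actions are applicable and free,
- positive rational costs $c(i,a)$ for $i\notin T$, and
- a rational initial distribution $b_0$, the *prior*.

A model is *unobservable* if it has a single observation. Models are given as explicit tables, $L$ denotes the bit length of an input, and logarithms are binary.

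### 3.1 Beliefs, Costs and Diameter

We view each possible initial state $i$ as a *token* of weight $b_0(i)$ that is moved by the actions. A belief $x$ records the total weight, at each state, of the tokens consistent with the observations. An action $a$ is applicable at $x$ if it is applicable throughout the support $\sup(x)$. After observation $o$, the new belief has $x_a^o(j)=\sum_{f(i,a)=j}x(i)$ if $o(j,a)=o$, and $x_a^o(j)=0$ otherwise.

A policy must reach a belief supported in $T$ on every branch. The optimal cost $V$ is zero on such beliefs, is infinite if there is no policy, and otherwise satisfies

$$V(x)=\min_a\Big[\sum_i x(i)c(i,a)+\sum_o V(x_a^o)\Big].$$

It is the same whether policies are decision trees or maps from beliefs to actions. It scales linearly with $x$, so we rescale priors freely, and it depends only on the weights outside $T$. The *size* of a policy is the number of beliefs that it reaches. In an unobservable model a policy is a sequence of actions, or *plan*.

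A model has *diameter* at most $d$ if the following holds for each reachable belief $x$: every belief reachable from $x$ with the same support size is reachable from $x$ in at most $d$ steps [1]. The diameter is *polynomial* if it is polynomial in $n$ and $|A|$.

### 3.2 Reachable Beliefs

Tokens of equal weight need not be told apart. This refines the bound of [15], which is the case where every $n_j$ below equals 1.

**Theorem 1.** *Suppose that $b_0$ takes $q$ distinct nonzero values, on $n_1,\dots,n_q$ states. Then the number of reachable beliefs is at most*

$$R\doteq\prod_{j=1}^q\binom{n+n_j}{n_j}\le\min\{B_q^{\,n},\,(n+1)^n\},$$

*and $V(b_0)$ can be computed in time $R\cdot poly(L)$.*

*Proof.* A belief is determined by the number of tokens of each weight at each state. For the $j$th weight these are $n$ nonnegative integers with sum at most $n_j$, which gives the bound $R$. The $j$th factor is at most $(n+1)^{n_j}$. Also, $\binom{n+n_j}{n_j}p^{n_j}(1-p)^n\le1$ for $p=1/(q+1)$, so the factor is at most $(q+1)^{n_j}(1+1/q)^n$. Multiplying over $j$ gives both estimates.

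Enumerate the reachable beliefs and process them by increasing support size. An action either has one successor with the same support size, or has only successors with smaller supports, whose values are known. Each support size thus yields a shortest-path problem, which Dijkstra's algorithm solves. □

The same algorithm on sets of states solves minmax models in time $2^n poly(L)$.

### 3.3 Policy Sizes

Let $h(x)\doteq|\sup(x)\setminus T|$. Determinism gives $\sum_o h(x_a^o)\le h(x)$. If $h(x_a^o)=h(x)$, then the weights outside $T$ have only been rearranged.

**Theorem 2.** *An optimal minexp policy has size at most $(\mathrm e+o(1))(n-1)!$.*

*Proof.* Unfold the policy into a tree, which has at most $n$ leaves, and put $u=n-1$. Along a path $V$ strictly decreases, so no arrangement of the weights outside $T$ occurs twice. A path therefore has at most $u!/(u-j)!$ nodes with $h=j$.

The nodes with $h>u/2$ lie on a single path, so there are at most $\mathrm e\,u!$ of them. The other nodes number at most $n\sum_{j\le u/2}u!/(u-j)!=o(u!)$. □

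## 4 Array Programs

An *array program* on $m$ cells is a directed multigraph with a start node and a stop node. A configuration consists of a node and an array $z$ that is a permutation of $1,\dots,m$. Initially $z=(1,\dots,m)$. Each edge $e$ has

- a *ceiling* $y_e\in\{1,\dots,m\}^m$, and can be taken only if $z\le y_e$ in every coordinate,
- a permutation $\sigma_e$, which moves the entry in cell $j$ to cell $\sigma_e(j)$, and
- a nonnegative integer *price* $p(e)$.

A *run* is a walk from start to stop that respects the ceilings.

Ceilings suffice to read a cell $i$ exactly. The program guesses $r_1,\dots,r_m$ in turn and tests $z_j\le r_j$, remembering only $j$, $r_i$ and the running sum. It continues only if the final sum is $m(m+1)/2$. There is exactly one way through, namely $r=z$, and $O(m^4)$ nodes are used.

Hence a nondeterministic procedure that reads and swaps cells, and has logarithmically many bits of its own, is an array program of polynomial size. If the procedure is deterministic and halts, the program has exactly one run.

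### 4.1 From Programs to Models

We store the node in the positions of the heavy tokens and the array in the order of the light ones.

**Lemma 3.** *Consider an array program with $m$ cells and at most $u!/m!$ nodes, where $u>m$, and integers $K\ge1$ and $\beta\ge2$. In time polynomial in the program, $u$, $\log K$ and $\log\beta$, one can build an unobservable model with $u+1$ states and no preconditions. It has one action per edge and one final action, and:*

*(a) distinct configurations are represented by distinct beliefs, all with the same support;*

*(b) a run with $\ell$ edges and total price $p$, followed by the final action, is a plan that visits the beliefs representing its configurations and costs between $Kp$ and $Kp+u(\ell+1)$;*

*(c) every other plan costs at least $\beta$.*

*Proof.* The states are $1,\dots,u$ and a goal. There are $u$ tokens, with *ranks* $1,\dots,u$, and rank $r$ has weight $\beta^{r-u}$.

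Give each node $v$ its own injective map $s_v:\{m+1,\dots,u\}\to\{1,\dots,u\}$. There are $u!/m!$ such maps. The $m$ states outside the image, in increasing order, are the *cells of $v$*. The configuration $(v,z)$ is represented by placing each rank $r>m$ at $s_v(r)$, and rank $z_j$ at the $j$th cell of $v$. The prior represents the initial configuration. This gives (a).

Let $e$ be an edge from $v$ to $v'$. Its action maps $s_v(r)$ to $s_{v'}(r)$, and cell $j$ of $v$ to cell $\sigma_e(j)$ of $v'$. Define $y(s_v(r))=r$, and let $y$ equal $y_e(j)$ at cell $j$ of $v$. The action costs $\beta^{u-y(i)}$ at state $i$, with a surcharge of $Kp(e)$ at $s_v(u)$. The final action sends all states to the goal. Its costs are those of an edge leaving the stop node with price 0 and ceiling $(m,\dots,m)$.

Apart from the surcharge, rank $r$ at state $i$ pays $\beta^{r-y(i)}$. This is at most 1 if $r\le y(i)$, and at least $\beta$ otherwise. Call a step *legal* if $r\le y(i)$ for all tokens.

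In a legal step, rank $u$ must be at $s_v(u)$, then rank $u-1$ must be at $s_v(u-1)$, and so on down to rank $m+1$. So the step is legal exactly when the belief represents a configuration $(v,z)$ with $z\le y_e$. The surcharge is then paid by the token of weight 1, and the next belief represents the next configuration. Thus the plans with only legal steps are those in (b), with the stated costs. Any other plan has a step of cost at least $\beta$. □

**Theorem 4.** *For every large $n$ and every integer $\alpha\ge1$, there is an unobservable model with $n$ states, no preconditions, diameter less than $n$ and length $poly(n,\log\alpha)$ with the following property. Every plan whose expected cost is within a factor $\alpha$ of optimal visits at least $(1-O(1/n))(n-1)!$ beliefs with the same support.*

*Proof.* The lexicographic successor of a permutation can be computed in place with a constant number of indices [7]. So there is a constant $\kappa$ such that a program with at most $m^{\kappa-1}$ nodes steps through all $m!$ arrays and stops.

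Put $u=n-1$, $m=u-\kappa$ and $D=u!/m!\ge m^\kappa$. Insert a path of $D-m^{\kappa-1}$ new nodes that leaves the array unchanged and is traversed once for each of the $m!$ arrays. The program now has at most $D$ nodes. Its unique run visits at least

$$m!\,(D-m^{\kappa-1})\ge(1-1/m)\,u!$$

configurations. Being unique, the run repeats no configuration, and so it has fewer than $u!$ edges.

Apply Lemma 3 with zero prices and $\beta=\alpha u\cdot u!+1$. The plan given by the run costs at most $u\cdot u!$, and every other plan costs more than $\alpha$ times that. Finally, add all transpositions of non-goal states as actions of cost $\beta$. Plans that use them cost at least $\beta$, and the diameter becomes less than $u$. □

Theorems 2 and 4 determine the largest size of an optimal policy within a factor $\mathrm e+o(1)$. Theorem 4 also shows that Theorem 3 of [1], which derives small optimal policies from polynomial diameter, needs a restriction on the costs. It does hold for unit costs (Lemma 9).

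## 5 Complexity

Policy existence is PSPACE-complete in general [9] and NP-complete for polynomial diameter [1]. To see the effect of probabilities, we study the exponent of the following problem.

OPTIMAL EXPECTED COST (OEC): Given a model, compute $V(b_0)$.

We compare OEC with cost-optimal classical planning. A *STRIPS task* has $k$ Boolean variables, an initial assignment, a goal, and operators with nonnegative integer costs. Goals, preconditions and effects are conjunctions of literals.

Translations into classical planning that follow each initial state separately are known [2, 13], and part (b) below is a version that economizes on variables and preserves expected cost. Part (a) is its converse.

**Theorem 5.** *Fix $\delta>0$. There are polynomial-time reductions between the optimal-cost problems that map*

*(a) a STRIPS task with $k$ variables to an unobservable model with $n$ states, where $n\log n\le k+O(n+\log L)$, and*

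*(b) a general model with $n$ states to a STRIPS task with $k\le(1+\delta)n\log n+O(n+\log L)$ variables.*

*Proof.* (a) We store the variables in the inversion table of the array [7]. For each value $v$, let $\mathrm{dig}(v)\in\{0,\dots,v-1\}$ be the number of smaller values to its left. Swapping $v$ with the nearest smaller value on its right increases $\mathrm{dig}(v)$ by one, and the corresponding swap on the left decreases it. No other digit changes, because the values below $v$ keep their relative order and the values above $v$ keep their cells.

Digit $v$ can thus hold $\lfloor\log v\rfloor$ bits, each of which is read or written using $O(\log m)$ bits of memory. Take the least $m$ with $\sum_{v\le m}\lfloor\log v\rfloor\ge k$. Then $\log m!\le k+O(m)$.

The procedure writes the initial assignment. It then repeatedly guesses an operator, pays its cost as a price, checks its preconditions and writes its effects. It may stop after checking the goal. This is an array program with $N=poly(L)$ nodes. Take the least $u>m$ with $u!/m!\ge N$. Since $u!\le uN\,m!$, Stirling's formula gives the bound for $n=u+1$.

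Let $P$ be $2^k$ times the largest operator cost. Apply Lemma 3 with $K=u\cdot u!+1$ and $\beta=K(P+1)$. If the task is solvable, its optimal cost $p^*$ is at most $P$. Some cheapest run repeats no configuration, so $Kp^*\le V(b_0)<K(p^*+1)$. If the task is unsolvable, then $V(b_0)\ge K(P+1)$. In both cases $V(b_0)$ determines the answer.

(b) A nondeterministic machine keeps the current state $t(i)$ of each token $i$, in $n\lceil\log n\rceil$ bits. It calls the following procedure on the set of all tokens.

> Solve($X$). While $t(X)\not\subseteq T$:
> 1. Guess an action $a$ applicable throughout $t(X)$.
> 2. For each $i\in X$, pay $b_0(i)c(t(i),a)$ and replace $t(i)$ by $f(t(i),a)$.
> 3. Partition $X$ according to $o(t(i),a)$. While more than one class remains, remove a smallest class $Y$ from $X$ and call Solve($Y$).

Terminating computations correspond to decision trees that reach the goal, and the total payment is the expected cost.

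A call at depth $j$ has at most $n/2^j$ tokens. Its current $X$ and $Y$ are stored as bit vectors over those tokens, which takes $O(n)$ bits for the whole stack. Each call must also remember its pending partition. Fix $j_0$ with $2^{1-j_0}\le\delta$. At depths $j<j_0$ we store the action $a$. This suffices, since a recursive call does not move the tokens remaining in $X$. At the other depths we store a class number for each token, for a total of at most $\delta n\lceil\log n\rceil$ bits. Scratch space adds $O(\log L)$ bits.

As in [4], the machine becomes a STRIPS task with one variable per memory bit, and with its control state and head positions written in binary. There are polynomially many operators. The payments, multiplied by a common denominator, are their costs. □

**Corollary 6.** *Let $\gamma$ be the infimum of the numbers $s$ for which cost-optimal STRIPS planning is solvable in time $2^{sk}poly(L)$. Then $\gamma$ is also the infimum of the numbers $s$ for which OEC is solvable in time $n^{sn}poly(L)$. This holds for general models and for unobservable ones.*

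*Proof.* In Theorem 5, $\delta$ is arbitrary, the $O(n)$ terms are $o(n\log n)$, and the $O(\log L)$ terms contribute polynomial factors. □

### 5.1 Priors with Few Values

Lemma 3 needs weights of very different magnitudes. A uniform prior has none, but the agent can create distinct weights by merging tokens, as in the Piles example.

We reduce from SAT. A *path decomposition* of a CNF formula is a sequence of sets of variables, called bags, such that each clause lies in some bag and each variable occupies consecutive bags. Given one with bags of size at most $k$, satisfiability is decidable in time $2^kpoly(L)$. Lampis's *primal pathwidth SETH* (pw-SETH) states that time $(2-\varepsilon)^kpoly(L)$ is impossible for every $\varepsilon>0$ [8].

Tight bounds of the form $2^{\Theta(k\log k)}$ for graph problems have been based on the exponential time hypotheses [5, 11]. We avoid those hypotheses, which have recently been challenged (see the references in [17]). Our reduction penalizes false guesses by a sum of squares, a device that also appears, with counters in permutation groups, in [10].

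**Theorem 7.** *Fix $q\ge1$ and $\delta>0$. SAT, given a path decomposition with bags of size at most $k$, reduces in polynomial time to OEC with*

$$n\le(1+\delta)\,k/\log B_q+O(\log L)$$

*states. The model is unobservable, has polynomial diameter and costs in $\{1,2\}$, and its prior takes $q$ distinct nonzero values.*

*Proof.* **Blocks.** Let $g$ be a large constant divisible by $q$. A *block* has $g$ states, each initially holding one token. For each $j=0,\dots,q-1$, exactly $g/q$ of these tokens have weight $(g+1)^j$. One action can place the tokens anywhere in the block. The weight at a state determines how many tokens of each kind it holds, so the number of obtainable weight vectors is

$$\binom{g+g/q-1}{g/q}^{q}=B_q^{\,g-o(g)}.$$

These vectors form only $2^{o(g)}$ orbits under permutations of the block. Indeed, an orbit is determined by the multiset of the contents of the states. Put $\rho=\lceil g^{1/(q+1)}\rceil$. At most $g/\rho$ states hold more than $\rho$ tokens, and we list their contents. The other states are described by at most $(\rho+1)^q$ multiplicities. This takes $O(g^{q/(q+1)}\log g)=o(g)$ bits.

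For large $g$, some orbit $\Omega$ therefore has at least $2^r$ members, for an integer $r\ge g\log B_q/(1+\delta)$. We identify $2^r$ of them with $\{0,1\}^r$ and use $\lceil k/r\rceil$ blocks to store $k$ bits.

**Control.** Assign a bit to each variable so that variables in a common bag get different bits. We build a layered acyclic graph of polynomial size, each of whose edges carries an instruction "block $J$ holds $y$; change it to $y'$". Its paths follow the decomposition. When a variable enters, its bit is overwritten with either value. Each clause is checked at a bag containing it, by reading its variables in turn and recording in the node whether it is satisfied. A path continues only if it is.

All source-to-sink paths have the same length $\ell$. The formula is satisfiable iff one of them makes only true claims about the blocks, starting from all bits zero.

Let $M$ be the largest entry of the vectors in $\Omega$, and subdivide each edge into $M$ edges. Each of these is an action. The $t$th costs 2 at the states $i$ of block $J$ with $y_i<t$, and 1 at all other non-goal states. The last one also applies to $J$ a permutation taking $y$ to $y'$. Add a first edge that brings every block to the vector representing $0^r$, and a last edge that sends all states to the goal. Both have unit cost.

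The current node is stored in binary, using two states and one token of weight 1 per bit. The action for an edge $(v,v')$ is inapplicable at the states that contradict $v$, and it moves these tokens so as to spell $v'$. Plans are thus the source-to-sink paths. No action is used twice before the goal is reached, so the diameter is at most $|A|$.

**Costs.** Let $W$ be the total weight. After the first action every block holds a member of $\Omega$, whatever claims are made. If $J$ holds $x$, the $M$ actions of an instruction together cost

$$MW+\sum_{i\in J}x_i(M-y_i)=C+\tfrac12\|x-y\|^2,$$

where $C=MW+M\sum_i x_i-\|x\|^2$. Here we use $\|x\|=\|y\|$, and $C$ is the same for all $x\in\Omega$. Every plan therefore costs at least $2W+\ell C$, with equality iff all its claims are true. □

**Corollary 8.** *Assume pw-SETH, and fix $\varepsilon>0$ and $q\ge1$. Even for unobservable models, and allowing a factor $poly(L)$, there is no algorithm that solves*

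*(a) OEC in time $n^{(1-\varepsilon)n}$,*

*(b) OEC for priors with $q$ distinct nonzero values in time $B_q^{(1-\varepsilon)n}$, or*

*(c) minmax models in time $2^{(1-\varepsilon)n}$.*

*Proof.* The control graph above, with its claims as preconditions, is a STRIPS task with $k+O(\log L)$ variables. So pw-SETH gives $\gamma=1$, and (a) follows from Corollary 6. Part (b) follows from Theorem 7.

For (c), repeat that construction with $g/2$ tokens per block and with $\Omega$ the set of all $(g/2)$-subsets. Enforce each claim $y$ by making its actions inapplicable at the states of the block outside $y$. Then $n\le(1+\delta)k+O(\log L)$, and a plan exists iff the formula is satisfiable. □

### 5.2 Unit Costs and Approximation

Both ways of reading probabilities use costs that vary with the state. We now assume that all costs outside $T$ equal 1. The chunk argument of [1] then applies, once the chunks are cut where tokens enter the goal.

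**Lemma 9.** *In a unit-cost model of diameter at most $d$, optimal policies have depth at most $H\doteq2n(d+1)$.*

*Proof.* Cut a path of the policy into maximal stretches on which both $|\sup(x)|$ and $h(x)$ are constant. There are at most $2n$ of them. Consider a stretch from a non-goal belief $x$ to $x'$. Neither quantity can increase, so both are constant on every route from $x$ to $x'$. Such a route does not branch, and each of its steps costs the weight of $x$ outside $T$. Some route has at most $d$ steps, so by optimality the stretch has at most $d$ steps. □

Panteleev [14] proved that every element of a semigroup of maps on $n$ points is a product of at most $2^{n+o(n)}$ generators, for any generating set. Apply this to the maps of $S\cup\{\bot\}$ given by action–observation pairs, where the absorbing point $\bot$ marks inapplicability or a different observation. It follows that every model has diameter at most $2^{n+o(n)}$. By Lemma 9, factorial policies therefore do not occur with unit costs.

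For approximation, rounding the prior to powers of $1+\varepsilon$ and applying Theorem 1 gives a base proportional to $1/\varepsilon$. We obtain $1/\sqrt\varepsilon$, the rate familiar from the approximation of convex bodies [6]. As in grid methods for POMDPs [12], we solve many instances at once. Here the instances minimize *squared* arrival times, and no rounding occurs after the first step.

**Theorem 10.** *Given a solvable unit-cost model, a bound $d\ge1$ on its diameter and $\varepsilon\in(0,1]$, a decision tree of expected cost at most $(1+\varepsilon)V(b_0)$ can be found in time*

$$O\big(\log(nd/\varepsilon)/\sqrt\varepsilon\big)^n\cdot poly(L,d,1/\varepsilon).$$

*Proof.* Let $I$ be the set of tokens that start outside $T$, and scale their weights $w_i$ so that the largest is 1. A tree costs $\sum_i w_i\tau_i$, where $\tau_i\ge1$ is the time at which token $i$ reaches $T$. In particular $V(b_0)\ge1$.

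Choose a rational $\eta\in[\sqrt\varepsilon/4,\sqrt\varepsilon/2]$, and let $\Lambda$ be the set of integer powers of $1+\eta$ in $[\varepsilon/(2nH^2),1]$. For every $\lambda\in\Lambda^I$, we compute a tree of depth at most $H$ that minimizes $\sum_i\lambda_i\tau_i^2$. We output the one that is cheapest under $w$.

One dynamic program serves all $\lambda$. For weight vectors $x$ on $S\setminus T$, set $Q(0,t)=0$ and $Q(x,H)=\infty$ for $x\ne0$. Otherwise set

$$Q(x,t)=(2t+1)\sum_i x(i)+\min_a\sum_o Q(x_a^o,t+1),$$

where $a$ ranges over the applicable actions and weight entering $T$ is dropped. Since $\sum_{t<\tau}(2t+1)=\tau^2$, the value $Q(\lambda,0)$ is the desired minimum. Each vector that arises is specified by the number of tokens at each state and a list of at most $n$ elements of $\Lambda$. There are at most $\binom{2n}{n}|\Lambda|^n\le(4|\Lambda|)^n$ such vectors, and each tree has $O(nH)$ nodes. This gives the running time.

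Let $\tau_i^*\le H$ be the arrival times of an optimal policy, and put $w_i'=\max\{w_i,\varepsilon/(2nH)\}$. Then $\sum_i w_i'\tau_i^*\le(1+\varepsilon/2)V(b_0)$. Choose $\lambda_i\in\Lambda$ so that $\xi_i\doteq\lambda_i\tau_i^*/w_i'$ lies in $[1,1+\eta]$, and let $\tau$ be the arrival times of the tree computed for this $\lambda$. By the AM–GM inequality and the choice of that tree,

$$\sum_i w_i'\tau_i\le\frac12\sum_i\Big(\lambda_i\tau_i^2+\frac{w_i'^2}{\lambda_i}\Big)\le\frac12\sum_i\Big(\lambda_i\tau_i^{*2}+\frac{w_i'^2}{\lambda_i}\Big)=\sum_i w_i'\tau_i^*\,\frac{\xi_i+\xi_i^{-1}}2.$$

The last fraction is at most $1+\eta^2/2\le1+\varepsilon/8$. The claim follows from $w_i\le w_i'$ and $(1+\varepsilon/8)(1+\varepsilon/2)\le1+\varepsilon$. □

For $d=n^{O(1)}$ and fixed $\varepsilon$, the base drops from $n$ to $O(\log n)$.

## 6 Discussion

The two criteria agree on whether a policy exists, but they differ sharply in the effort needed to find the best one. Under minmax a state carries one bit, which says whether it is possible. Under minexp it carries two bits if the prior is uniform, and about $\log n$ bits in general. Optimal policies can use essentially all of the latter, and by Corollary 6 any improvement in the exponent of Littman's algorithm gives the same improvement for classical planning.

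Two questions remain open. The first is the exact exponent of OEC for unit costs, where our reductions do not apply. The second is the largest size of an optimal policy under a uniform prior. Theorem 1 bounds it by $4^n$, but Theorem 7 gives no matching example, because it relies on all plans having the same, explicitly bounded length.
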